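\documentclass[journal,final,twocolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\smax}{\sigma_{\max}}

\begin{document}

\title{A Short Proof of the Singular Vector Design for Strongly $\chi^2$-Private Data Disclosure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we revisit the disclosure of useful data under the strong $\chi^2$-privacy criterion. Zamani, Oechtering and Skoglund proved that, for small leakage, the best mechanism is determined to leading order by a principal right singular vector of a matrix $W$. The proofs known to us first show that $W^{-1}$ is a contraction. We give a proof without this lemma. It looks only at the columns of $W^{-1}$, and its only estimate on the distribution is that a probability is at most one. The argument also shows that every principal vector is optimal unless the useful data are a relabeling of the private data. For completeness, we deduce the optimal utility for small leakage, with an explicit error term.
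\end{abstract}

\section{Introduction}
Data that are worth sharing are often correlated with data that must stay private. A privacy mechanism randomizes the useful data $Y$ into a message $U$ that is informative about $Y$ but says little about the private data $X$.

Several information-theoretic versions of this task lead to linear algebra. In \cite{perfect}, the case of zero leakage is reduced to a linear program. In \cite{wang}, privacy and utility are both measured by $\chi^2$-information, and the high-privacy trade-off is expressed through the smallest principal inertia component. In \cite{huang}, a local approximation of mutual information turns communication problems into singular value problems.

Our subject is the main theorem of Zamani, Oechtering and Skoglund \cite[Th.~1]{zos}. There, the leakage of each letter of $U$ is bounded, and the design is reduced to maximizing $\|WL\|^2$ over vectors $L$ in the unit ball that are orthogonal to $\sqrt{P_X}$, for a matrix $W$ determined by $P_{XY}$. The theorem says that the orthogonality constraint costs nothing: the solution is a principal right singular vector of $W$.

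The proofs known to us go through the contraction lemma
\begin{align}\label{contraction}
\|W^{-1}a\|\leq\|a\|\quad\text{for every vector }a,
\end{align}
which identifies $1$ as the smallest singular value of $W$. In \cite[App.~C]{zos}, the lemma is proved by expanding a quadratic form and bounding its cross terms in pairs. The shortest proof of the theorem that we know, and the work closest to ours, is \cite[Lemma~2]{lift}, where \eqref{contraction} comes from a weighted Cauchy--Schwarz inequality; see also \cite[Sec.~2]{wang}. The lemma can also be derived from the data processing inequality \cite[Lemma~1]{huang} or from the spectrum of a stochastic matrix \cite[App.~A]{makur}.

Our observation is that the smallest singular value is irrelevant. Only the case in which the \emph{largest} singular value equals $1$ needs an argument, and the column lengths of $W^{-1}$ settle that case. The paper contains the following.\\
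\textbf{(i)} After stating the problem in Section~\ref{sec:system}, we prove the theorem in Section~\ref{sec:design} without \eqref{contraction}, and we describe all maximizers.\\
\textbf{(ii)} We deduce the optimal utility \cite[Cor.~2]{zos} from the theorem, again using no result of \cite{zos}.\\
\textbf{(iii)} In Section~\ref{sec:geometry}, we interpret the proof geometrically and show that the properties it uses do not imply \eqref{contraction}.\\
Section~\ref{sec:conclusion} closes the paper.

\section{System Model and Problem Formulation}\label{sec:system}
We adopt the model of \cite{zos}. The private data $X$ and the useful data $Y$ each take $\mathcal{K}\geq2$ values, where $\mathcal{K}$ is finite. The marginals $P_X$ and $P_Y$ are column vectors with positive entries. The leakage matrix $P_{X|Y}$, whose $(x,y)$ entry is $P_{X|Y}(x|y)$, is invertible. Square roots of vectors are taken entrywise, $[v]$ is the diagonal matrix with diagonal $v$, norms are Euclidean, and logarithms are natural. A mechanism is a kernel $P_{U|Y}$ with a discrete output $U$, so that $X-Y-U$ is a Markov chain. Letters of probability zero are discarded.

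\begin{definition}[\cite{zos}]
For $\epsilon>0$, a mechanism meets the \emph{strong $\chi^2$-privacy criterion} if
\begin{align}\label{privacy}
\big\|[\sqrt{P_X}]^{-1}(P_{X|U=u}-P_X)\big\|^2\leq\epsilon^2\quad\text{for all }u.
\end{align}
\end{definition}

Let $g(\epsilon)$ be the supremum of $I(U;Y)$ over these mechanisms. The quadratic problem that governs $g(\epsilon)$ for small $\epsilon$ is
\begin{align}\label{quadratic}
\max_{L:\ L\perp\sqrt{P_X},\ \|L\|^2\leq1}\|WL\|^2,
\end{align}
where $W=[\sqrt{P_Y}]^{-1}P_{X|Y}^{-1}[\sqrt{P_X}]$. The inverse of $W$ has entries
\begin{align}\label{entries}
W^{-1}(x,y)=\frac{P_{XY}(x,y)}{\sqrt{P_X(x)P_Y(y)}}.
\end{align}

Let $\smax$ be the largest singular value of $W$. We call a unit vector $L$ \emph{principal} if it is a right singular vector for $\smax$, that is, if $W^TWL=\smax^2L$. We use two basic facts that hold for every real matrix. Right singular vectors for different singular values are orthogonal, and
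\begin{align}\label{norm}
\|Wv\|\leq\smax\|v\|,
\end{align}
with equality if and only if $W^TWv=\smax^2v$.

\section{Privacy Mechanism Design}\label{sec:design}
The next statement is \cite[Th.~1]{zos}, with the set of maximizers made explicit.

\begin{theorem}\label{main}
The maximum in \eqref{quadratic} is $\smax^2$, and every maximizer is principal. If $\smax>1$, every principal vector is a maximizer. Otherwise $\smax=1$, and every unit vector orthogonal to $\sqrt{P_X}$ is a maximizer.
\end{theorem}

\begin{proof}
By \eqref{entries}, $W^{-1}$ maps $\sqrt{P_Y}$ to $\sqrt{P_X}$ and its transpose maps $\sqrt{P_X}$ to $\sqrt{P_Y}$. Equivalently,
\begin{align}\label{pair}
W\sqrt{P_X}=\sqrt{P_Y},\qquad W^T\sqrt{P_Y}=\sqrt{P_X},
\end{align}
so $\sqrt{P_X}$ is a right singular vector with singular value $1$. If $\smax>1$, every principal vector is therefore orthogonal to it.

If $\smax=1$, consider column $q_y$ of $W^{-1}$. Since $Wq_y$ is a standard basis vector and $P_{Y|X}(y|x)\leq1$,
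\begin{align}\label{column}
\|q_y\|^2=\sum_x P_{X|Y}(x|y)P_{Y|X}(y|x)\leq1=\|Wq_y\|^2.
\end{align}
Thus $q_y$ attains equality in \eqref{norm}, so $W^TWq_y=q_y$. The columns form a basis, so $W^TW=I$ and every unit vector is principal.

In both cases some principal vector is feasible, as $\mathcal{K}\geq2$. By \eqref{norm}, the maximizers are exactly the feasible principal vectors.
\end{proof}

\begin{remark}\label{degenerate}
The case $\smax=1$ occurs exactly when $P_{X|Y}$ is a permutation matrix. Indeed, if $\smax=1$, then \eqref{column} is an equality for every $y$, so $P_{Y|X}(y|x)=1$ whenever $P_{XY}(x,y)>0$. Hence each row of $P_{X|Y}$ has one non-zero entry. Since each of the $\mathcal{K}$ columns sums to one, these $\mathcal{K}$ entries lie in different columns and equal one. Conversely, if $P_{X|Y}$ is a permutation matrix, then \eqref{entries} gives $W^{-1}=P_{X|Y}$, so $\smax=1$. In all other cases the orthogonality constraint can be deleted from \eqref{quadratic} without changing the set of maximizers.
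\end{remark}

We now return to mutual information. Let $L^*$ be a maximizer of \eqref{quadratic}, and define $U^*\in\{0,1\}$ by
\begin{align}\label{mechanism}
P_{U^*|Y}(u|y)=\frac12\left(1+(-1)^u\epsilon\,\frac{(WL^*)(y)}{\sqrt{P_Y(y)}}\right).
\end{align}
This is the mechanism of \cite{zos}, written as a kernel. Equiprobable pairs of opposite perturbations were used earlier in \cite{huang}.

\begin{corollary}\label{utility}
Let $p=\min_yP_Y(y)$ and $\delta=\epsilon\smax/\sqrt{p}$. If $\delta\leq1$, then \eqref{mechanism} is a mechanism satisfying \eqref{privacy}, $U^*$ is uniform, and
\begin{align*}
\tfrac12\epsilon^2\smax^2\leq I(U^*;Y)\leq g(\epsilon)\leq\tfrac12\epsilon^2\smax^2(1+\delta).
\end{align*}
In particular, $g(\epsilon)=\frac12\epsilon^2\smax^2+O(\epsilon^3)$ as $\epsilon\to0$.
\end{corollary}

\begin{proof}
See Appendix~A.
\end{proof}

\begin{remark}
The range of leakage considered in \cite{zos} is
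\begin{align*}
\epsilon<\frac{p\,\sigma_{\min}(P_{X|Y})}{\sqrt{\max_xP_X(x)}},
\end{align*}
where $\sigma_{\min}$ denotes the smallest singular value. Corollary~\ref{utility} covers all of it, because multiplying the spectral norms of the three factors of $W$ gives
\begin{align*}
\smax\leq\frac{\sqrt{\max_xP_X(x)}}{\sqrt{p}\,\sigma_{\min}(P_{X|Y})}.
\end{align*}
\end{remark}

\section{Geometric Interpretation and Discussions}\label{sec:geometry}
The principal vectors point along the shortest axes of the ellipsoid $\{v:\|Wv\|\leq1\}$. By \eqref{pair}, $\sqrt{P_X}$ is a semi-axis of length one. Any shorter semi-axis is perpendicular to it and so is a feasible direction. If none is shorter, the ellipsoid contains the unit ball. By \eqref{column}, its boundary then touches the ball at the $\mathcal{K}$ linearly independent points $q_y$, which forces it to be the ball.

The separate ingredients are known. The identities \eqref{pair} are shared with the earlier proofs. The split into $\smax>1$ and $\smax=1$ appears in \cite[Th.~2]{zos} for a different matrix, where the second case is answered by the second largest singular value. The termwise estimate in \eqref{column}, summed over $y$, gives the classical bound on the mean square contingency \cite[Ch.~21]{cramer}. What we add is that this estimate can take the place of the contraction lemma.

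The proof in \cite{lift} is already brief, so we state the saving precisely. After \eqref{pair}, that proof shows that $W$ maps the orthogonal complement of $\sqrt{P_X}$ into that of $\sqrt{P_Y}$. It then bounds $\|W^{-1}a\|$ for an arbitrary $a$ by applying Cauchy--Schwarz to each row, and inverts the singular values of the restricted map. Our proof has no restricted map, and the sum in \eqref{column} has no cross terms to estimate. The following example shows that it also uses strictly less about $W$.

\begin{example}
The proof of Theorem~\ref{main} uses two properties: the excluded direction is a right singular vector with singular value $1$, and the columns of $W^{-1}$ have length at most $1$. With excluded direction $[1,0,0]^T$, both hold for
\begin{align*}
W^{-1}=\begin{bmatrix}1&0&0\\0&4/5&3/5\\0&3/5&4/5\end{bmatrix},
\end{align*}
so the argument applies to this matrix, although it does not come from a joint distribution. Its singular values are $7/5$, $1$ and $1/5$, so \eqref{contraction} fails.
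\end{example}

In the next example, one column is enough to find the design.

\begin{example}
Take the source of \cite[Example~1]{zos},
\begin{align*}
P_{X|Y}=\begin{bmatrix}1/4&2/5\\3/4&3/5\end{bmatrix},\qquad P_Y=\begin{bmatrix}1/4\\3/4\end{bmatrix},
\end{align*}
for which $P_X=[29/80,\,51/80]^T$. The first column of $W^{-1}$ has
\begin{align*}
\|q_1\|^2=\frac14\cdot\frac5{29}+\frac34\cdot\frac5{17}=\frac{130}{493}<1=\|Wq_1\|^2.
\end{align*}
Hence $\smax>1$, and the principal vectors are the two unit vectors orthogonal to $\sqrt{P_X}$, namely $L^*=\pm[\sqrt{51/80},-\sqrt{29/80}]^T$. The other singular value is $1$, so $\smax^2=(\det W)^2=493/9$. For $\epsilon\leq1/15$, Corollary~\ref{utility} gives
\begin{align*}
\tfrac{493}{18}\epsilon^2\leq g(\epsilon)\leq\tfrac{493}{18}\epsilon^2(1+15\epsilon),
\end{align*}
in agreement with the approximation $27.39\,\epsilon^2$ found in \cite{zos}.
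\end{example}

\section{Conclusion}\label{sec:conclusion}
The singular vector design for strongly $\chi^2$-private disclosure can be justified without the contraction lemma. If the largest singular value of $W$ exceeds one, the orthogonality constraint holds automatically. If it equals one, the column lengths of $W^{-1}$ force $W$ to be orthogonal, and all feasible directions are equally good.

\section*{Appendix A}
We prove Corollary~\ref{utility} by the usual local expansion of mutual information \cite{huang,zos}, keeping track of the remainder. A similar remainder bound appears in \cite[Eq.~(1)]{lift}.

\emph{Upper bound.} Given a mechanism satisfying \eqref{privacy}, write
\begin{align*}
P_{X|U=u}=P_X+\epsilon[\sqrt{P_X}]L_u,\qquad\|L_u\|\leq1.
\end{align*}
By the Markov chain, multiplication by $P_{X|Y}^{-1}$ turns this into
\begin{align}\label{posterior}
P_{Y|U=u}=P_Y+\epsilon[\sqrt{P_Y}]WL_u.
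\end{align}
Draw $(u,y)$ from the product distribution $P_U\times P_Y$ and set
\begin{align*}
R=\frac{P_{Y|U}(y|u)}{P_Y(y)}-1=\epsilon\,\frac{(WL_u)(y)}{\sqrt{P_Y(y)}}.
\end{align*}
Then $\mathbb{E}[R]=0$. By \eqref{norm}, $|R|\leq\delta\leq1$ and
\begin{align}\label{second}
\mathbb{E}[R^2]=\epsilon^2\sum_uP_U(u)\|WL_u\|^2\leq\epsilon^2\smax^2.
\end{align}
With $0\log0=0$, the series $(1+t)\log(1+t)=t+\sum_{n\geq2}\frac{(-t)^n}{n(n-1)}$ converges uniformly on $[-1,1]$. Therefore
\begin{align}
I(U;Y)&=\mathbb{E}[(1+R)\log(1+R)]\nonumber\\
&=\frac12\mathbb{E}[R^2]+\sum_{n\geq3}\frac{(-1)^n\mathbb{E}[R^n]}{n(n-1)}.\label{series}
\end{align}
For $n\geq3$ we have $|\mathbb{E}[R^n]|\leq\delta\,\mathbb{E}[R^2]$, and $\sum_{n\geq3}\frac1{n(n-1)}=\frac12$. Together with \eqref{second}, this gives $I(U;Y)\leq\frac12\epsilon^2\smax^2(1+\delta)$.

\emph{Lower bound.} The two values in \eqref{mechanism} sum to one and are at least $(1-\delta)/2\geq0$, so they define a mechanism. By \eqref{pair},
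\begin{align*}
\sum_y\sqrt{P_Y(y)}\,(WL^*)(y)=\sqrt{P_X}^{\,T}L^*=0,
\end{align*}
so $U^*$ is uniform. Bayes' rule now gives \eqref{posterior} with $L_u=(-1)^uL^*$. Multiplying by $P_{X|Y}$ yields
\begin{align*}
P_{X|U^*=u}=P_X+(-1)^u\epsilon[\sqrt{P_X}]L^*,
\end{align*}
so \eqref{privacy} holds. For this mechanism $R$ is symmetric about zero, so the odd terms of \eqref{series} vanish, while the even terms are non-negative. By Theorem~\ref{main}, equality holds in \eqref{second}. Hence $I(U^*;Y)\geq\frac12\epsilon^2\smax^2$. \hfill$\square$

\end{document}
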